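# Choosing whom to assay from partial risk-scores: minimax estimation of AUC in two-phase studies with bounded biomarker effects

Claude

*Autonomous unpublished manuscript*

## Summary

When a pre-specified risk model is validated in a two-phase study, a partial risk-score is known for every subject, and the remaining part often has a known range $h$. We ask how accurately the Area Under the Curve (AUC) can be estimated from $n$ biomarker assays, and who should be assayed. We assume only the bound on the range, and a cohort large enough for the distributions of the partial risk-score to be treated as known. The answer is governed by one phase-I quantity: the proportion $w$ of case-control pairs whose order the biomarker could still change.

For every $n\ge2$, the minimax mean squared error over all sequential designs and all estimators lies between $w^2/\{4(\sqrt n+1)^2\}$ and $w^2/\{4(\sqrt{\lfloor n/2\rfloor}+1)^2\}$. Sampling caliper-matched pairs gives the upper bound, and no better guarantee proportional to $w^2$ exists. For each fixed pair of partial risk-score distributions, we determine the limit of $n$ times the minimax error. It lies between $w^2/4$ and $27w^2/64$, and both constants are sharp.

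When the partial risk-scores have bounded continuous densities, and $n\to\infty$ is followed by $h\to0$, the only optimal quotas on intervals of the score are matched 1:1 and follow the product of the case and control densities. In the same limit, every design that selects all subjects at once loses a factor of at least $9/8$.

## 1. Introduction

Risk prediction models increasingly include biomarkers that are too expensive to measure on an entire validation cohort. Their discriminatory accuracy is then estimated from a nested sub-sample, usually by inverse probability weighting (Huang, 2016). Pal Choudhury *and others* (2017) recovered information from the remaining subjects by conditioning on the partial risk-score, the part of the linear predictor that needs no assay. They took the sampling design as given. In their simulations, matching controls to cases on the partial risk-score brought no clear gain over simple case-control sampling.

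The choice of design has been studied in two ways. One compares particular designs by simulation. Bansal and Pepe (2013) found that matching helps for most measures of prediction performance and hurts for some, and Zhang *and others* (2026) developed risk-matched sampling with calibrated weights. The other derives the allocation of Neyman (1938) from an influence function, as Wang *and others* (2026) and Ma and Candès (2026) do for U-statistics. That allocation and its variance depend on the unknown distribution of the biomarker. Such allocations can be learned from a pilot wave (Hahn *and others*, 2011), and the corresponding local efficiency bounds extend to sequential designs (Armstrong, 2022). To our knowledge, the precision that can be guaranteed from phase-I data alone has not been determined. The classical guarantee for the Mann–Whitney statistic, a variance of at most $1/(2n)$ with $n/2$ subjects per group (van Dantzig, 1951; Birnbaum and Klose, 1957), does not use these data.

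In this article, we use a feature of partial risk-scores that a general auxiliary variable lacks. The coefficients of the model are fixed in advance, so a categorized or truncated biomarker can move the score only by a known amount. Many case-control pairs are therefore ordered before any assay is made, and the AUC is confined to a known interval. (Li and Engelhard (2026) study related bounds for interval-valued predictions.) We show that the length of this interval determines the large-sample minimax error to within a factor of $27/16$, and we give an exact formula for that error. For weak biomarkers and continuous partial risk-scores, we then show that matching is optimal, provided that both groups are matched to a particular distribution, which in general is not that of the cases.

Section 2 sets out the problem and the main results. Section 3 compares standard designs with the optimum, and Section 4 gives an illustration for a lung cancer model. Section 5 discusses limitations. Proofs are in the Supplementary Materials.

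## 2. Methods

Let $S=S_{obs}+S_{mis}$ be the risk-score of a pre-specified model. We write $T=S_{obs}$ and assume that $S_{mis}$ lies in a known interval of length $h>0$. After a shift,

$$T\le S\le T+h. \tag{2.1}$$

Let $(T_1,S_1)$ and $(T_0,S_0)$ belong to an independently chosen case and control, and let $G_d$ be the distribution of $T_d$. The unknown parameter is $Q=(Q_1,Q_0)$, where $Q_d(t,\cdot)$ is the distribution of $S_d$ given $T_d=t$. It is restricted only by (2.1); in particular, the risk model need not be correct. The target is the AUC, $\delta=P[S_1>S_0]$.

A pair is certainly concordant if $T_1-T_0>h$, and certainly not if $T_1-T_0\le-h$. We call the other pairs *undecided*, and put

$$\delta_L=P[T_1-T_0>h],\qquad w=P[-h<T_1-T_0\le h].$$

Then $\delta_L\le\delta\le\delta_L+w$. We assume $w>0$.

We work in the *large-cohort model*, in which $G_1$ and $G_0$ are known. An assay consists of choosing a status and a partial risk-score $(d,t)$, and observing a fresh draw from $Q_d(t,\cdot)$. A procedure makes at most $n$ assays, each chosen using earlier results and possibly randomization, and then reports an estimate $\hat\delta$. Define

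$$R_n=\inf_{\text{procedures}}\ \sup_Q\ E_Q(\hat\delta-\delta)^2.$$

Let $R_n^{(1)}$ be the same quantity for *one-wave* procedures, which make all their choices before seeing any result.

All lower bounds below also hold for a randomly sampled cohort of any size, even if further phase-I covariates are used. Indeed, we may take these covariates to be independent of $S$ given status and $T$. A procedure for the cohort can then be imitated in the large-cohort model by simulating the phase-I data.

### 2.1 *A guarantee for every sample size*

Put $m=\lfloor n/2\rfloor$ and $r_k=1/\{4(\sqrt k+1)^2\}$. The *caliper design* draws $m$ pairs independently from the undecided pairs and assays both members of each. If $C$ of them prove concordant, we use the binomial estimator of Hodges and Lehmann (1950):

$$\hat\delta_{CAL}=\delta_L+w\,\frac{C+\sqrt m/2}{m+\sqrt m}.$$

**THEOREM 2.1** For all $G_1,G_0,h$ and $n\ge2$,

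$$w^2r_n\le R_n\le R_n^{(1)}\le w^2r_m, \tag{2.2}$$

and $\hat\delta_{CAL}$ has mean squared error $w^2r_m$ at every $Q$. Moreover, $\sup_{G_1,G_0}R_n/w^2=r_m$ for every $n\ge2$.

The design carries over to a finite cohort by drawing with replacement from its undecided pairs, as for an incomplete U-statistic (Blom, 1976). Given the cohort, $C$ is exactly binomial. The error $w^2r_m$ then holds for estimating the AUC that would result from assaying everyone, with $\delta_L$ and $w$ computed from the cohort.

### 2.2 *The exact large-sample error*

As in Pal Choudhury *and others* (2017), let $p_0(s)=P[S_0<s]$ and $p_1(s)=P[S_1>s]$. Define

$$\sigma_d^2(t)=Var[p_{1-d}(S_d)\mid T_d=t],\qquad \gamma(Q)=\int\sigma_1\,dG_1+\int\sigma_0\,dG_0,\qquad \Gamma=\sup_Q\gamma(Q).$$

**THEOREM 2.2** For all fixed $G_1,G_0$ and $h$, we have $nR_n\to\Gamma^2$ as $n\to\infty$, and two waves suffice to attain this limit. Furthermore,

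$$\frac14\,w^2\le\Gamma^2\le\frac{27}{64}\,w^2. \tag{2.3}$$

If $G_1$ and $G_0$ are concentrated on a common set whose points are more than $h$ apart, then $\Gamma^2=27w^2/64$ and $nR_n^{(1)}\to w^2/2$.

In large samples, the smallest root mean squared error that can be guaranteed is thus between $0.5\,w/\sqrt n$ and $0.65\,w/\sqrt n$. No smoothness of $G_d$ or $Q_d$ is needed. The last assertion of Theorem 2.1 shows that the convergence of $nR_n/w^2$ is not uniform in $G_1,G_0$.

### 2.3 *Whom to assay*

Partition the real line into intervals $B_1,\dots,B_J$, and fix quotas $\alpha_{dj}>0$ that sum to one. Let $R_n^\alpha$ be the minimax error among procedures that make at most $n\alpha_{dj}$ assays with status $d$ and partial risk-score in $B_j$. Within these quotas, sampling may be sequential and the estimator is arbitrary.

**THEOREM 2.3** Suppose $G_1,G_0$ have bounded continuous densities $g_1,g_0$, with $c=\int g_1g_0>0$. Let $\rho$ be the distribution with density $g_1g_0/c$. Then, as $h\to0$:

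(a) $w/h\to2c$ and $\Gamma^2/w^2\to1/4$.

(b) The loss from imposing the quotas satisfies

$$\lim_{n\to\infty}\frac{R_n^\alpha}{R_n}\ \longrightarrow\ \sum_{d=0}^1\sum_{j=1}^J\frac{\rho(B_j)^2}{4\alpha_{dj}}. \tag{2.4}$$

The sum equals one if and only if $\alpha_{1j}=\alpha_{0j}=\rho(B_j)/2$ for every $j$.

(c) $\liminf_{h\to0}\liminf_{n\to\infty}R_n^{(1)}/R_n\ge9/8$.

Part (a) shows that the lower constant in (2.3) is sharp. Part (b) shows that the optimal quotas are frequency matched and can be computed at phase I. By part (c), a pilot wave nevertheless improves the worst case.

Matching also costs little at each correctly specified model, without a limit in $h$. Put $v_d=g_d\sigma_d$. Allocating assays with densities $a_1,a_0$, where $\int(a_1+a_0)=1$, has the usual phase-II variance constant $V(a_1,a_0)=\int(v_1^2/a_1+v_0^2/a_0)$. Its minimum, attained by Neyman allocation, is $\gamma(Q)^2$.

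**PROPOSITION 2.4** Suppose $G_0$ has a density, $S_0$ has no atoms, and $\gamma(Q)>0$. Suppose also that the law of $(T_1,S_1)$ has density $e^{a+s}$ with respect to that of $(T_0,S_0)$, for a constant $a$, as it does when the logistic model with score $S$ is correct up to its intercept. Then the matched allocation $a_1=a_0=(v_1+v_0)/\{2\gamma(Q)\}$ satisfies

$$V(a_1,a_0)\le\{1+\tanh^2(h/4)\}\,\gamma(Q)^2.$$

Finally, the sampling proportions of the caliper design can be used with the estimator of Pal Choudhury *and others* (2017), which makes use of all pairs. Let

$$k_1(t)=G_0[t-h,t+h),\qquad k_0(t)=G_1(t-h,t+h]$$

be the proportions of undecided partners of a case and of a control. In a cohort with $N_d$ subjects of status $d$, sample with probabilities $\pi_d(t)=\min\{1,nk_d(t)/(2wN_d)\}$. The expected number of assays is at most $n$. The variance formula (2.5) of that paper then exceeds the full-cohort variance by

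$$\sum_{d=0}^1\frac1{N_d}\int\Big(\frac1{\pi_d}-1\Big)\sigma_d^2\,dG_d\le\frac{w^2}{2n} \tag{2.5}$$

for every $Q$. The integrand is read as zero where $k_d=0$, since $\sigma_d=0$ there.

## 3. Comparison of Designs

Take $T_1\sim N(\mu,1)$ and $T_0\sim N(0,1)$. Simple case-control sampling corresponds to the quotas $\alpha_{dj}=G_d(B_j)/2$, and matching controls to cases corresponds to $\alpha_{dj}=G_1(B_j)/2$. As the partition is refined, (2.4) tends to the same value for both:

$$\frac{\int g_0^2g_1}{(\int g_0g_1)^2}=\frac2{\sqrt3}\,e^{\mu^2/6}.$$

Thus matching to the cases gains nothing in this limit, which agrees with the small differences reported by Pal Choudhury *and others* (2017). Matching both groups to $\rho=N(\mu/2,1/2)$ gains a factor that is unbounded in $\mu$ (Table 1).

Table 1. *Limiting ratio of the minimax error of either standard design to that of the optimal design.*

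| AUC of the partial risk-score | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|
| Ratio | 1.18 | 1.27 | 1.46 | 2.00 |

Those authors measure the value of phase I by $f=Var(S_{obs})/Var(S)$. This index does not determine the minimax error. If $T$ is non-constant and takes finitely many values, then $f\to1$ as $h\to0$, whereas $\Gamma$ eventually stays at the positive constant $(3\sqrt3/8)P[T_1=T_0]$.

## 4. Illustration

In the lung cancer model of Pal Choudhury *and others* (2017), the relative risks for quartiles of C-reactive protein range from 1 to 2.20. Hence $h=0.79$, and the factor in Proposition 2.4 is 1.04.

We did not have the individual data, so the following calculation is only illustrative. We approximate the partial risk-scores by a calibrated normal model with common variance. Then $T_1-T_0\sim N(2z^2,4z^2)$, where $z$ is the normal quantile of the published phase-I AUC.

Table 2. *Bounds (2.2) at the sample sizes of the lung cancer study. The last column is a rough phase-II component of the published standard error: the square root of the difference between the published variances with and without the biomarker.*

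| Age | $n$ | Phase-I AUC | Approximate $w$ | Bounds on $\sqrt{R_n}$ | Published |
|---|---|---|---|---|---|
| ≤ 59 | 208 | 0.799 | 0.26 | 0.008–0.012 | 0.026 |
| 60–64 | 277 | 0.761 | 0.34 | 0.010–0.013 | 0.020 |
| 65–69 | 277 | 0.777 | 0.30 | 0.009–0.012 | 0.021 |
| ≥ 70 | 167 | 0.709 | 0.46 | 0.017–0.023 | 0.021 |

In the three younger groups, the error guaranteed by the caliper design is well below the published one. In the oldest group, where more pairs are undecided, the two are similar.

## 5. Discussion

The proportion of undecided pairs can be counted before any specimen is used, and it gives a sample size calculation that needs no model for the biomarker. In the minimax sense, no other phase-I covariate adds anything to the partial risk-score.

The lower bounds in (2.2), (2.3) and Theorem 2.3(a, b) use only the two extreme values of $S_{mis}$, so they remain valid for a categorical biomarker. The examples showing that the upper bounds are sharp, and Theorem 2.3(c), also use intermediate values.

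Our results concern a bounded biomarker contribution, and the limits in Theorems 2.2 and 2.3 are for the large-cohort model. At a favourable $Q$, estimators that use all pairs can be much more precise than $\hat\delta_{CAL}$. We have not determined the one-wave constant in the setting of Theorem 2.3; our bounds on $nR_n^{(1)}/w^2$ there are $9/32$ and $1/2$. The exact constant when $h$ shrinks together with $1/n$ is also open, although (2.2) applies.

## 6. Supplementary Material

Complete proofs follow the references.

## References

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv preprint.

Bansal, A. and Pepe, M. S. (2013). Estimating improvement in prediction with matched case-control designs. *Lifetime Data Analysis* **19**.

Birnbaum, Z. W. and Klose, O. M. (1957). Bounds for the variance of the Mann–Whitney statistic. *Annals of Mathematical Statistics* **28**.

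Blom, G. (1976). Some properties of incomplete U-statistics. *Biometrika* **63**.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**.

Hahn, J., Hirano, K. and Karlan, D. (2011). Adaptive experimental design using the propensity score. *Journal of Business and Economic Statistics* **29**.

Hodges, J. L. and Lehmann, E. L. (1950). Some problems in minimax point estimation. *Annals of Mathematical Statistics* **21**.

Huang, Y. (2016). Evaluating and comparing biomarkers with respect to the area under the receiver operating characteristics curve in two-phase case-control studies. *Biostatistics* **17**.

Li, Y. and Engelhard, M. M. (2026). Extending ROC analysis to uncertainty-aware risk prediction with an interval-based AUC (iAUC). arXiv:2602.04775.

Li, Z. and Prokhorov, A. (2024). Improved semi-parametric bounds for tail probability and expected loss: theory and applications. arXiv:2404.02400.

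Ma, V. L. and Candès, E. J. (2026). Optimized labeling resource allocation for prediction-assisted inference via OPAL. arXiv:2606.03211.

Neyman, J. (1938). Contribution to the theory of sampling human populations. *Journal of the American Statistical Association* **33**.

Pal Choudhury, P., Chaturvedi, A. K. and Chatterjee, N. (2017). Evaluating discriminatory accuracy of models using partial risk-scores in two-phase studies. arXiv:1710.04379.

Richter, H. (1957). Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVFM* **3**.

van Dantzig, D. (1951). On the consistency and the power of Wilcoxon's two sample test. *Indagationes Mathematicae* **13**.

Wang, X., Huo, Y., Peng, L. and Zou, C. (2026). Learning U-statistics with active inference. arXiv:2605.11638.

Zhang, J., Mao, F. and Wang, L. (2026). Risk-matched case-control sampling and semiparametric weight calibration for efficient biomarker assessment with binary outcomes. arXiv:2611.08238.

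---

# Supplementary Materials

Write $x=(d,t)\in\mathcal X=\{0,1\}\times\mathbb R$ and $\sigma(x)=\sigma_d(t)$. Let $G$ be the measure of total mass 2 on $\mathcal X$ that equals $G_d$ on $\{d\}\times\mathbb R$.

## S1. Proof of Theorem 2.1

We use the following result of Hodges and Lehmann (1950). For $C\sim\text{Binomial}(k,q)$, the estimator $(C+\sqrt k/2)/(k+\sqrt k)$ has mean squared error $r_k$ at every $q$. It is the Bayes estimator under the Beta$(\sqrt k/2,\sqrt k/2)$ prior.

**Step 1: Upper bound.** Under the caliper design, $C\sim\text{Binomial}(m,(\delta-\delta_L)/w)$. Hence $\hat\delta_{CAL}$ has error $w^2r_m$.

**Step 2: Lower bound.** Define $Q^{[q]}$ by $S_1=T_1+hB_1$ and $S_0=T_0+h(1-B_0)$, where each $B_d$ is Bernoulli$(q)$ and independent of $T_d$. With $\delta_T=P[T_1>T_0]$,

$$\delta=q^2(\delta_L+w)+2q(1-q)\delta_T+(1-q)^2\delta_L=\delta_L+wq+\kappa q(1-q),$$

where $\kappa=2(\delta_T-\delta_L)-w$. Whoever is assayed, the result is determined by one fresh Bernoulli$(q)$ variable. Every procedure is therefore a randomized estimator based on $n$ such variables.

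Give $q$ the Beta$(\sqrt n/2,\sqrt n/2)$ prior. Exchanging successes with failures preserves the marginal law of the data and changes the sign of the posterior covariance of $q$ and $q(1-q)$. That covariance thus has mean zero, and the Bayes risk is

$$E\,Var[\delta\mid\text{data}]\ge w^2E\,Var[q\mid\text{data}]=w^2r_n.$$

**Step 3: Sharpness.** Let $G_1=G_0$ be uniform on $M$ points $t_j$ that are more than $h$ apart. We construct a prior on $Q$. Draw $q$ from Beta$(\sqrt m/2,\sqrt m/2)$. Given $q$, draw independently $B_j\sim\text{Bernoulli}(q)$ and $U_j$ uniform on $\{0,\dots,L-1\}$. At $t_j$, give all cases the score $t_j+hU_j/L$, and all controls the score

$$t_j+h\{(U_j+1-2B_j)\bmod L\}/L.$$

Unless $U_j\in\{0,L-1\}$, the pairs at $t_j$ are concordant exactly when $B_j=1$. Consequently

$$\|(\delta-\delta_L)/w-q\|_2\le\sqrt{2/L}+1/(2\sqrt M).$$

Either of the two scores at $t_j$, taken alone, is uniform on its grid and independent of $(q,B_j)$. The other score is a function of it and $B_j$. A procedure can see both scores at no more than $m$ points, so it can be simulated from $m$ Bernoulli$(q)$ variables. Its Bayes risk for $q$ is therefore at least $r_m$. The triangle inequality and $L\to\infty$ give $\sqrt{R_n}/w\ge\sqrt{r_m}-1/(2\sqrt M)$. Let $M\to\infty$. ∎

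## S2. Two inequalities

For identically distributed $X$ and $-Y$, the constant in the next lemma and its two-point extremal law appear in Li and Prokhorov (2024), who also consider unequal summands. We give a direct proof of the form we need.

**LEMMA S1** If $X,Y$ are independent, with mean zero and second moments at most one, then $E|X-Y|\le3\sqrt3/4$.

**Step 1: Reduction to three atoms.** The admissible laws form a weakly compact set, on which $E|X-Y|$ is jointly continuous by uniform integrability. Let $D$ be the maximum. We may suppose $D>1$, so that neither variable is constant at a maximizer.

Put $g(x)=E|x-Y|$. By the theorem of Richter (1957), the expectations of finitely many integrable functions can be reproduced by a finitely supported law. Apply this to $x$, $x^2$ and $g(x)$. On the resulting support, maximizing $Eg(X)$ with total mass and two moments fixed is a linear program, which has an optimal vertex with at most three atoms. Repeat the argument for $Y$. We obtain a maximizer in which each variable has two or three atoms.

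**Step 2: A quadratic majorant.** At this maximizer, the function

$$v(u,s)=\sup\{Eg(X'):EX'=u,\ EX'^2\le s\}$$

is finite and concave on $\{s\ge u^2\}$. Let $(b,\lambda)$ be a supergradient at the interior point $(0,1)$. Then

$$g(x)\le v(x,x^2)\le D+bx+\lambda(x^2-1)\quad\text{for all }x.$$

Since $g(x)\ge|x|$, we have $\lambda>0$. Taking expectations shows that $EX^2=1$, and that $g$ touches the parabola at each atom of $X$. Being convex, $g$ is differentiable and tangent to the parabola there. Thus, at each such atom,

$$P[Y=x]=0,\qquad 2P[Y<x]-1=b+2\lambda x.$$

**Step 3: Structure of the atoms.** For consecutive atoms $x<x'$ of $X$, we get $P[x<Y<x']=\lambda(x'-x)>0$. The same argument applies with $X$ and $Y$ exchanged, so their atoms alternate. Hence $g$ has exactly one kink between $x$ and $x'$. It lies where the tangents to the parabola at $x$ and $x'$ meet, namely at $(x+x')/2$.

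It follows that the combined atoms are equally spaced. Leaving aside the first and last of them, the atoms of $Y$ have equal masses, and so do those of $X$.

**Step 4: Enumeration.** Apply a common affine map to place the atoms at consecutive integers. The variables still have equal means and a common standard deviation $s$, and $D=E|X-Y|/s$. Up to exchanging them, there are three cases.

*Four atoms.* Let $X\in\{0,2\}$ and $Y\in\{1,3\}$, with $P[X=2]=a$ and $P[Y=1]=a'$. Equal means give $a+a'=3/2$, and equal variances then give $a=a'=3/4$. So $s^2=3/4$ and $E|X-Y|=2E(X-Y)_+=9/8$. Hence $D=3\sqrt3/4$.

*Five atoms.* Let $X\in\{-2,0,2\}$ and $Y\in\{-1,1\}$, with common mean $\mu$. Equal second moments give $P[X\ne0]=1/4$, so $|\mu|\le1/2$. Now $s^2=1-\mu^2$ and $E|X-Y|=5/4-\mu^2/2$. Thus $D=3/(4s)+s/2$ with $\sqrt3/2\le s\le1$. This decreases in $s$ and is at most $3\sqrt3/4$.

*Six atoms.* Let $X$ have masses $(1-2a,a,a)$ on $(0,2,4)$, and let $Y$ have masses $(a',a',1-2a')$ on $(1,3,5)$. Equal means give $a+a'=5/6$. The variances are $20a-36a^2$ and $20a'-36a'^2$, so $a=a'=5/12$. Then $s^2=25/12$ and $E|X-Y|=10aa'=125/72$. Hence $D=25\sqrt3/36<3\sqrt3/4$. ∎

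**LEMMA S2** Let $S_1,S_0$ be any independent random variables, and let $s_d$ be the standard deviation of $P[S_1>S_0\mid S_d]$. Then $s_1^2+s_0^2\le1/4$ and $s_1+s_0\le3\sqrt3/8$.

*Proof.* Put $I=I(S_1>S_0)$. The first bound is classical: the two centred conditional expectations are orthogonal components of $I$, and $Var(I)\le1/4$. It implies the second bound if $s_1s_0=0$. Otherwise, put

$$X=(E[I\mid S_1]-EI)/s_1,\qquad Y=-(E[I\mid S_0]-EI)/s_0.$$

Then $s_1+s_0=E[I(X-Y)]\le E(X-Y)_+=\tfrac12E|X-Y|$, and Lemma S1 applies. ∎

## S3. The limit of the minimax error

**LEMMA S3** Let $b\ge0$ be a bounded measurable function on $\mathcal X$, and let $\beta>0$. Consider procedures, for $n$ tending to infinity along any sequence, whose choices $x_i$ satisfy $E\sum_ib(x_i)^2\le n\beta$ under every parameter. Then, with $\sigma$ computed at any fixed $Q$,

$$\liminf_n\ n\sup_{Q'}E_{Q'}(\hat\delta-\delta)^2\ge\Big(\int b\sigma\,dG\Big)^2\Big/\beta.$$

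*Proof.* For $\epsilon>0$, define the bounded function

$$\phi(x,s)=\frac{b(x)\,\{p_{1-d}(s)-E[p_{1-d}(S_d)\mid T_d=t]\}}{\max\{\sigma(x),\epsilon\}}.$$

For $|\theta|\le\eta$, where $\eta\|\phi\|_\infty<1$, put $Q^\theta=(1+\theta\phi)Q$. Its AUC $\delta(\theta)$ is a polynomial in $\theta$ of degree at most two, with $\delta'(0)=\int b\sigma^2/\max(\sigma,\epsilon)\,dG$.

The likelihood ratio of the data relative to $\theta=0$ is $\prod_i(1+\theta\phi_i)$, where $\phi_i$ is the value of $\phi$ at the $i$th assay. The score is a sum of martingale differences $\phi_i/(1+\theta\phi_i)$, with conditional variances at most $b(x_i)^2/(1-\eta\|\phi\|_\infty)$. The Fisher information $\mathcal I(\theta)$ is therefore at most $n\beta/(1-\eta\|\phi\|_\infty)$.

Take the prior density $\nu(\theta)=\eta^{-1}\cos^2\{\pi\theta/(2\eta)\}$ on $[-\eta,\eta]$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by

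$$\frac{(\int\delta'\nu)^2}{\int\mathcal I\nu+\pi^2/\eta^2}.$$

Multiply by $n$, and let $n\to\infty$, $\eta\to0$ and $\epsilon\to0$ in that order. ∎

**LEMMA S4** Let $C_1,\dots,C_J$ be a measurable partition of $\mathcal X$, with quotas $\alpha_j>0$ that sum to one. Put $\gamma_j(Q)=\int_{C_j}\sigma\,dG$. Among procedures making at most $n\alpha_j$ assays in $C_j$, $n$ times the minimax error tends to

$$\sup_Q\sum_j\gamma_j(Q)^2/\alpha_j,$$

and two waves suffice.

**Step 1: Lower bound.** Apply Lemma S3 with $b=\gamma_j(Q)/\alpha_j$ on $C_j$ and $\beta=\sum_j\gamma_j(Q)^2/\alpha_j$. There is nothing to prove if $\beta=0$.

**Step 2: A stratified estimator.** Split $\mathcal X$ into finitely many strata, each contained in one cell $C_j$ and having one status. Discard null strata, and let $K$ be the number that remain. For a stratum $A$ of status $d$, put $\omega_A=G(A)$, and let $\tau_A^2$ be the variance of $p_{1-d}(S_d)$ within $A$. Put $\bar\gamma_j=\sum_{A\subset C_j}\omega_A\tau_A$.

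Assay $n_A$ independent subjects from each stratum. For a case stratum $A$ and a control stratum $B$, let $\hat\delta_{AB}$ be the concordant proportion among their $n_An_B$ sampled pairs. The estimator $\hat\delta=\sum_{A,B}\omega_A\omega_B\hat\delta_{AB}$ is unbiased. The Hoeffding decomposition gives

$$Var(\hat\delta)\le\sum_{\text{all }A}\frac{\omega_A^2\tau_A^2}{n_A}+\frac1{\min_An_A^2}. \tag{S.1}$$

**Step 3: Two waves.** First assay $\ell=\lfloor n^{2/3}\rfloor$ subjects per stratum. For a case stratum,

$$\tau_A^2=\sum_{B,B'}\omega_B\omega_{B'}\,Cov\{I(S_A>S_B),I(S_A>S'_{B'})\},$$

where the three scores are independent draws from the indicated strata. Control strata are similar. Each covariance is the mean of a bounded function of four independent assays. Averaging over disjoint quadruples and truncating gives estimates $\hat\tau_A\in[0,1]$ that are consistent uniformly in $Q$, by Chebyshev's inequality.

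Fix $\epsilon>0$. For large $n$ and $A\subset C_j$, take a fresh sample of size

$$n_A=\ell+\left\lfloor(n\alpha_j-2K\ell)\frac{\omega_A(\hat\tau_A+\epsilon)}{\sum_{A'\subset C_j}\omega_{A'}(\hat\tau_{A'}+\epsilon)}\right\rfloor,$$

and compute $\hat\delta$ from these samples. The two waves together respect the quotas. Given the first wave, $\hat\delta$ is unbiased and (S.1) holds, with last term $o(1/n)$.

If $|\hat\tau_A-\tau_A|\le\epsilon$ for all $A$, the sum in (S.1) is at most $\sum_j(\bar\gamma_j+4\epsilon)^2/(n\alpha_j-2K\ell)$. Otherwise it is still $O(1/n)$, because every $n_A/n$ is bounded away from zero. Hence, uniformly in $Q$,

$$nE_Q(\hat\delta-\delta)^2\le\sum_j\{\bar\gamma_j(Q)+4\epsilon\}^2/\alpha_j+o(1). \tag{S.2}$$

**Step 4: Choice of strata.** Fix $\eta>0$. We choose strata such that, for every $Q$, there is an admissible $Q'$ with

$$\bar\gamma_j(Q)\le\gamma_j(Q')+2\sqrt{10\eta}\quad\text{for all }j. \tag{S.3}$$

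Let $H$ be the finite set of points with mass at least $\eta$ under $G_1$ or $G_0$. Choose $e>0$ such that $G_d(I\setminus H)\le2\eta$ for both $d$ and every interval $I$ of length $2e$. Partition $\mathbb R$ into the single points of $H$, a tail set of mass at most $\eta$ under each $G_d$, and finitely many sets of diameter at most $e$. Split these by status and cell to obtain the strata.

Given $T_d$, draw $S_d^*$ from the $Q$-distribution of the full score in the stratum containing $T_d$. Let $S_d'$ be the point of $[T_d,T_d+h]$ nearest to $S_d^*$. Let $Q'$ be the conditional law of $S_d'$ given $T_d$. Outside the tail, $|S_d'-S_d^*|\le e$, and $S_d'=S_d^*$ if $T_d\in H$.

Put $I^*=I(S_1^*>S_0^*)$ and $I'=I(S_1'>S_0')$. Suppose these differ and neither partial score is in the tail. Then at least one score was moved. If the case was moved, then $T_1\notin H$, $S_1'\in\{T_1,T_1+h\}$ and $|S_1'-S_0^*|\le e$. Since $S_0^*$ is independent of $T_1$, this has probability at most $4\eta$. The same holds for the control. Adding the tails gives $P[I^*\ne I']\le10\eta$.

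Given $T_d$, the standard deviations of $E[I^*\mid T_d,S_d^*]$ and $E[I'\mid T_d,S_d^*]$ are, respectively, $\tau_A$ for the stratum $A$ of $T_d$, and $\sigma_d(T_d)$ computed at $Q'$. By the triangle and Jensen inequalities, their mean absolute difference is at most $\|I^*-I'\|_2\le\sqrt{10\eta}$. Summing over $d$ proves (S.3).

Combine (S.2) and (S.3). Letting $\epsilon$ and $\eta$ tend to zero sufficiently slowly with $n$ completes the proof. ∎

## S4. Proof of Theorem 2.2 and of (2.5)

Lemma S4 with a single cell gives $nR_n\to\Gamma^2$, with two waves.

**Step 1: Lower bound on $\Gamma$.** At the parameter $Q^{[1/2]}$ of Section S1,

$$\sigma_1(t)=\tfrac12P[t\le S_0<t+h]=k_1(t)/4,\qquad \sigma_0(t)=\tfrac12P[t<S_1\le t+h]=k_0(t)/4. \tag{S.4}$$

Since $\int k_d\,dG_d=w$, this gives $\Gamma\ge w/2$.

**Step 2: Upper bounds.** Let $s_d(t,u)$ be the quantities of Lemma S2 for the laws $Q_1(t,\cdot)$ and $Q_0(u,\cdot)$. They vanish unless $(t,u)$ is undecided. Minkowski's inequality gives

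$$\sigma_1(t)\le\int s_1(t,u)\,dG_0(u),\qquad \sigma_0(u)\le\int s_0(t,u)\,dG_1(t).$$

Therefore $\gamma(Q)\le\iint(s_1+s_0)\,dG_1\,dG_0\le3\sqrt3\,w/8$, which proves (2.3).

By the Cauchy–Schwarz inequality, the same bounds give $\sigma_1^2(t)\le k_1(t)\int s_1^2(t,u)\,dG_0(u)$, and likewise for controls. Lemma S2 yields $\sum_d\int\sigma_d^2/k_d\,dG_d\le w/4$. Since $(1/\pi_d-1)/N_d\le2w/(nk_d)$, inequality (2.5) follows.

**Step 3: Separated points.** Here a pair is undecided exactly when $T_1=T_0$. Independently of $T$, let $S_{mis}$ equal $0$ or $2h/3$ for cases, with probabilities $1/4$ and $3/4$. For controls, let it equal $h/3$ or $h$, with probabilities $3/4$ and $1/4$. Then

$$\sigma_d(t)=\frac34\cdot\frac{\sqrt3}4\,G_{1-d}\{t\},$$

and so $\gamma(Q)=3\sqrt3\,w/8$.

A one-wave procedure makes at most $n/2$ expected assays in one of the two groups, and which group this is does not depend on $Q$. Pass to a subsequence on which the group is the same. Let $S_{mis}$ be uniform on $\{0,h\}$ in that group and equal to $h/2$ in the other. With $b$ the indicator of the first group, $\int b\sigma\,dG=w/2$. Lemma S3 with $\beta=1/2$ gives $\liminf nR_n^{(1)}\ge w^2/2$. The matching upper bound follows from (2.2). ∎

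## S5. Proof of Theorem 2.3

**Step 1: Parts (a) and (b).** We have $k_d(t)/h\to2g_{1-d}(t)$ boundedly, so $w/h\to2c$. Let $B$ be an interval. By (S.4), at $Q^{[1/2]}$,

$$h^{-1}\int_B\sigma_d\,dG_d\to c\rho(B)/2.$$

For any $Q$, given $T_1=t$, the variable $p_0(S_1)$ lies between $p_0(t)$ and $p_0(t+h)$. Hence $\sigma_1(t)\le\frac12P[t\le S_0<t+h]$, and

$$\frac1h\int_B\sigma_1\,dG_1\le\frac1{2h}E\,G_1\big(B\cap(S_0-h,S_0]\big)\le\frac12E\sup_{|t-T_0|\le h}g_1(t)I(t\in B).$$

The right side does not depend on $Q$, and it tends to $c\rho(B)/2$ by dominated convergence. The same argument applies to controls.

Thus $\Gamma/h\to c$, which proves (a), and Lemma S4 gives (2.4). The numbers $\rho(B_j)/2$ sum to one over $(d,j)$. By the Cauchy–Schwarz inequality, the sum in (2.4) is at least one, with equality exactly as stated.

**Step 2: Part (c).** Let $E=\bigcup_{j\in\mathbb Z}(2jh,(2j+1)h]$. Let $\mathcal A\subset\mathcal X$ consist of the cases with $t\in E$ and the controls with $t\notin E$. For subjects in $\mathcal A$, let $S$ be uniform on $\{T,T+h\}$. For all others, let $S=h\lceil T/h\rceil$.

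Consider a case with $2jh<t<(2j+1)h$. The controls outside $\mathcal A$ whose scores fall in $[t,t+h)$ are those rounded up to $(2j+1)h$. Therefore

$$2\sigma_1(t)=P[t\le S_0<t+h]=G_0(2jh,(2j+1)h]+\tfrac12G_0\big([t-h,t+h)\setminus E\big).$$

Both sets on the right have Lebesgue measure $h$ and lie within distance $h$ of $t$. So

$$\Big|\frac{\sigma_1(t)}h-\frac34g_0(t)\Big|\le\sup_{|u-t|\le h}|g_0(u)-g_0(t)|.$$

The controls in $\mathcal A$ satisfy the analogous bound. As $h\to0$, the integral over $E$ of any fixed integrable function tends to half its total integral. It follows that

$$h^{-1}\int_{\mathcal A}\sigma\,dG\to3c/4.$$

Exchanging $E$ with its complement gives a second parameter, with the same property on $\mathcal X\setminus\mathcal A$. A one-wave procedure makes at most $n/2$ expected assays in one of these two sets. For fixed $h$, apply Lemma S3 along subsequences, with $b$ the indicator of that set and $\beta=1/2$. This gives

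$$\liminf_{h\to0}\ h^{-2}\liminf_{n\to\infty}nR_n^{(1)}\ge2(3c/4)^2=9c^2/8.$$

Since $\Gamma^2/h^2\to c^2$, part (c) follows. ∎

## S6. Proof of Proposition 2.4

Fix $t$, and let $S,S'$ be independent draws from $Q_0(t,\cdot)$. Put $L=e^{a+S}$ and $L'=e^{a+S'}$. For almost every $t$ with $g_0(t)>0$, we have $g_1(t)=g_0(t)EL$, and $Q_1(t,\cdot)$ has density $L/EL$ with respect to $Q_0(t,\cdot)$. Hence

$$v_1^2=\tfrac12g_0^2\,E\big[LL'\{p_0(S)-p_0(S')\}^2\big],\qquad v_0^2=\tfrac12g_0^2\,E\big[\{p_1(S)-p_1(S')\}^2\big].$$

The quantity $|p_1(S)-p_1(S')|$ is the integral of $e^{a+s}\,dp_0(s)$ between $S$ and $S'$. On that interval, $e^{a+s}/\sqrt{LL'}$ lies in $[e^{-h/2},e^{h/2}]$. So $e^{-h/2}v_1\le v_0\le e^{h/2}v_1$, or equivalently $|v_1-v_0|\le\tanh(h/4)(v_1+v_0)$. For the matched allocation, with integrands read as zero where $v_1+v_0=0$,

$$V(a_1,a_0)=\gamma(Q)\int\Big\{v_1+v_0+\frac{(v_1-v_0)^2}{v_1+v_0}\Big\}\le\{1+\tanh^2(h/4)\}\,\gamma(Q)^2.\qquad ∎$$
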